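# The Communication Cost of Nonlinear Filtering with Decoupled Local Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear Gaussian model, the nodes of a network can run local filters in isolation and recover the centralized estimate in a single fusion step. We determine what replaces this property in nonlinear models. The signal is a smooth diffusion or a finite-state Markov chain, observed in independent white noise by a fixed set of nodes over a fixed time interval. To each estimation task we attach an index $\nu$, the order of the first Lie bracket between sensors of different nodes that affects the estimate. If $\nu$ is finite, reproducing the centralized estimate within $\varepsilon$, with a small enough fixed failure probability, takes $\Theta(\varepsilon^{-2/(2\nu+1)})$ bits. The lower bound covers all interactive protocols. The upper bound is attained by decoupled local filters that send one message each. If $\nu$ is infinite, the cost is subpolynomial. For nondegenerate additive process noise and redundant sensors, either some task has polynomial cost, or the optimal filter is a function of a sum of linear local filters. For irreducible finite-state chains, subpolynomial cost for all tasks forces the stationary signals seen by different nodes to be independent.

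## 1 Introduction

In a sensor network, several nodes measure a common dynamical state. The benchmark for any distributed estimator is the centralized filter, which sees all the measurements. Communication is usually the scarce resource, and estimates are often needed far less frequently than measurements arrive.

For linear Gaussian models, the benchmark can be met with very little communication. Marelli, Sui and Fu [1] write the centralized Kalman estimate as a sum of local filter states. Once the sensor models have been shared, these filters need no data from each other, and one fusion step gives the exact estimate. Related decompositions appear in [2–5].

Range sensors, nonlinear dynamics and switching signals fall outside this theory. Can the optimal nonlinear filter also be decoupled? If not, how much must the nodes communicate, and does it help to communicate repeatedly?

We answer these questions for smooth diffusions and finite-state chains observed in independent white noise. Continuous time represents the regime in which measuring is much faster than fusing. The horizon and the network are fixed, the failure probability is a small constant, and the allowed mismatch $\varepsilon$ tends to zero. There are three results.

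1. A task with finite index $\nu$ costs $\Theta(\varepsilon^{-2/(2\nu+1)})$ bits. There is no logarithmic gap between the bounds.
2. Decoupled local filters with one message per node attain this order. Interaction therefore saves at most a constant factor.
3. For nondegenerate additive process noise and redundant sensors, a sum of linear local filters, as in [1], suffices whenever all tasks have subpolynomial cost.

The table lists some cases. Section 7 gives their exact hypotheses.

| Signal | Sensors | Bits |
|---|---|---|
| Two-state Markov chain | two informative nodes | $\Theta(\varepsilon^{-2/3})$ |
| Additive noise, drift with nonconstant curl | linear, two nodes of full rank | $\Theta(\varepsilon^{-2/5})$ |
| Nearly constant velocity | position, with $\nabla h_a\cdot\nabla h_b$ nonconstant | $\Theta(\varepsilon^{-2/7})$ |
| Kalman–Bucy or Beneš | linear | $O(\log(1/\varepsilon))$ |

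In the first row the centralized filter has a single state variable. The polynomial cost thus comes from splitting the data, even when the filter itself is finite dimensional.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 gives the distributed method, Section 5 the main results and Section 6 their proofs. Section 7 computes the index in examples, and Section 8 concludes. Auxiliary lemmas are proved in the Appendix.

## 2 Problem description

**Notation 1.** Observation paths are continuous and start at zero, and $\|y\|$ is the supremum norm. The $L^q$ norm of a random variable is $\|\cdot\|_q$. We write $Z_n=O_P(a_n)$ if $Z_n/a_n$ is tight, and $Z_n=o_P(a_n)$ if it tends to zero in probability. A function is identified with the operator of multiplication by it. An operator is *scalar* if it is a constant multiple of the identity. We put $\mu\psi=\int\psi\,d\mu$ and $\mathrm{ad}_LB=[L,B]=LB-BL$.

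The signal $X$ is a Markov process with initial law $\mu$ and generator $\mathcal L$. There are $I\ge2$ nodes and $M$ scalar channels. Channel $a$ belongs to node $i(a)$ and produces

$$dY^a_t=h_a(X_t)\,dt+dV^a_t ,$$

where $V$ is a standard Brownian motion independent of $X$. We write $Y^i$ for the channels of node $i$.

**Assumption 2.** One of the following holds.

- **(D)** $dX=f(X)dt+G(X)dW$ in $\mathbb R^N$. The functions $f,G,h_a$ are smooth, with bounded derivatives of every positive order. The matrix $G$ is bounded and may be degenerate. The law $\mu$ has all exponential moments.
- **(C)** $X$ is a Markov chain on a finite set, with rate matrix $\mathcal L=Q$.

In case (D), let $\mathcal D$ be the space of smooth $\psi$ with $|\partial^\alpha\psi(x)|\le C_\alpha e^{C_\alpha|x|}$ for all $\alpha$. A subset of $\mathcal D$ is *bounded* if its members share the constants $C_\alpha$. In case (C), $\mathcal D$ is the space of all functions on the state set.

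A *task* is a triple $(\mu,T,\varphi)$ with $T>0$ and $\varphi\in\mathcal D$. Its centralized estimate is $E[\varphi(X_T)\mid Y]$, where $Y$ is observed on $[0,T]$. For a piecewise linear path $y$, put

$$\Lambda^y_{s,t}=\exp\Big(\int_s^t h(X)\cdot dy-\frac12\int_s^t|h(X)|^2du\Big),\qquad U^y_{s,t}\psi(x)=E\big[\psi(X_t)\Lambda^y_{s,t}\mid X_s=x\big],$$

$$F(y)=\frac{\mu U^y_{0,T}\varphi}{\mu U^y_{0,T}1}.$$

By Lemma 10 below, $U^y$ and $F$ extend continuously to all paths, and $F(Y)$ is the centralized estimate.

**Definition 3.** In a *protocol*, the nodes, and possibly a fusion center without measurements, exchange binary messages. A designated party then outputs $\hat F$. Each node knows the model and its own measurements on $[0,T]$. Any number of rounds, shared randomness and arbitrary measurable computations are allowed. The *cost* $\mathscr B_\eta(\varepsilon)$ is the least worst-case number of bits used by a protocol with

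$$P\big(|\hat F-F(Y)|>\varepsilon\big)\le\eta .$$

## 3 Overview of available distributed methods

### 3.1 Linear models

Exact reconstruction from local linear filters goes back to Speyer [2] and Willsky et al. [3]. Govaers and Koch [4] obtained it for track fusion at arbitrary times, and Yan et al. [5] for steady-state filtering over a network. The method of [1] adds a distributed computation of the required gains.

### 3.2 Nonlinear models

Castañón and Teneketzis [6] reconstruct the optimal filter at a coordinator that follows the local conditional laws over time. Rosencrantz, Gordon and Thrun [7] note the difficulty of merging evidence collected at different times, and exchange selected measurements instead.

For a single processor, Picard [8] approximates the filter to first order from sampled increments. Crisan and Ortiz-Latorre [9] reach any order, but their functionals still integrate signal-dependent terms against the whole observation path.

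The Lie algebra used below is the estimation algebra of Brockett and Mitter [10,11]. It was introduced to study finite-dimensional filters, such as those of Beneš [12] and Yau [13].

### 3.3 Lower bounds and their limitations

Abelson [14] and Luo and Tsitsiklis [15] bound the number of smooth real-valued messages needed for an exact computation. Clark and Cameron [16] show that noncommuting vector fields limit the accuracy with which a stochastic equation can be solved from sampled increments. Their idea, that an unrecorded iterated integral causes an irreducible error, is the closest ancestor of our argument.

These bounds restrict the form of the messages or samples. We know of no earlier result giving the order of $\mathscr B_\eta(\varepsilon)$ for general nonlinear filters.

## 4 Proposed distributed method

Fix an integer $k\ge1$ and put $r=2k+2$. For an $M$-dimensional Brownian path $w$ on $[0,1]$, set $w^0_u=u$. Give the letter $0$ weight two and each channel weight one. The *local signature* $S^i(w)$ is the vector of Stratonovich integrals

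$$\int_{0<u_1<\dots<u_p<1}\circ dw^{c_1}_{u_1}\cdots\circ dw^{c_p}_{u_p},$$

taken over words $c_1\cdots c_p$ of weight at most $r$ in the letter $0$ and the channels of node $i$. Put $S(w)=(S^1(w),\dots,S^I(w))$. No entry involves two nodes. We use the standard properties of signatures given in [17].

For a partition $0=t_0<\dots<t_n=T$ with block lengths $\delta_j$, let

$$w_j(u)=\delta_j^{-1/2}\big(Y_{t_{j-1}+u\delta_j}-Y_{t_{j-1}}\big),\qquad \mathbf S(Y)=\big(S(w_j)\big)_{j\le n}.$$

> **Algorithm 1.** Use $n$ blocks of length $\delta=T/n$.
>
> 1. **Local filtering.** On block $j$, node $i$ computes $S^i(w_j)$ by the recursion $dS_{\omega c}=S_\omega\circ dw_j^c$, with $S_\emptyset=1$, and stores it.
> 2. **Fusion.** At time $T$, draw a path $Y'$ from Wiener measure conditioned on $\mathbf S(Y')=\mathbf S(Y)$. Output $\hat F_n=F(Y')$.

**Remark 4.** Each local filter has $O(n)$ states. Apart from the choice of $k$, it does not depend on the signal model, the sensor functions, $\mu$ or $\varphi$. These enter only at fusion. We make no claim about the computational cost of fusion or of encoding the messages.

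## 5 Accuracy and communication analysis

Put

$$L=\mathcal L-\tfrac12|h|^2,\qquad h_a^{(k)}=\mathrm{ad}_L^k\,h_a,\qquad \Gamma^k_{ab}=[h_a,h_b^{(k)}].$$

From now on, an *operator* is a noncommutative polynomial in $L$ and the $h_a$. The first-order effect on the estimate of inserting an operator $B$ at time $t$ is

$$K^y(t,B)=\frac{\mu U^y_{0,t}\,B\,U^y_{t,T}\big(\varphi-F(y)\big)}{\mu U^y_{0,T}1}.\tag{1}$$

Call $B$ *inert* if (1) vanishes for all $y$ and $t$. Scalars are inert.

**Definition 5.** The *task index* $\nu$ is the least $k$ for which some $\Gamma^k_{ab}$ with $i(a)\neq i(b)$ is not inert. The *model index* $\nu_0$ is the least $k$ for which some such bracket is not scalar. Either index is $\infty$ if no such $k$ exists.

Thus $1\le\nu_0\le\nu$. All results below are under Assumption 2. Constants may depend on the model, the task, $k$ and $\eta$.

**Theorem 6.** *Let $k$ be an integer with $1\le k\le\nu$. Then Algorithm 1 satisfies*

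$$\hat F_n-F(Y)=O_P(n^{-k-1/2}).$$

*Moreover, for every $\eta>0$, we have $\mathscr B_\eta(\varepsilon)=O(\varepsilon^{-2/(2k+1)})$. This is attained with one message per node, computed from its local filter state and shared randomness. In particular, if $\nu=\infty$, the cost is $O(\varepsilon^{-\alpha})$ for every $\alpha>0$.*

The main result is that no protocol achieves a better order.

**Theorem 7.** *If $\nu<\infty$, there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$,*

$$\mathscr B_\eta(\varepsilon)=\Theta\big(\varepsilon^{-2/(2\nu+1)}\big)\qquad(\varepsilon\to0).$$

**Remark 8.** Let $\nu<\infty$. The excess mean square error of $\hat F$ over the centralized filter is $E|\hat F-F(Y)|^2$. With $m\ge1$ bits it is therefore at least $c\,m^{-(2\nu+1)}$. Also, $F(Y)$ cannot be a locally Lipschitz function of finitely many local statistics, since rounding them would cost $O(\log(1/\varepsilon))$ bits.

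The last theorem describes the models that escape polynomial cost. Call the sensors *redundant* if each $h_a$ is a constant plus a linear combination of sensor functions of other nodes.

**Theorem 9.**

*(a) Every model has a task with $\nu=\nu_0$.*

*(b) In case (D), let $G$ be constant and invertible, and let the sensors be redundant. Then either $\nu_0\le4N+3$, or there are linear local filters*

$$d\xi^i=A\xi^i\,dt+H^i\,dY^i,\qquad \xi^i_0=0,\tag{2}$$

*of order at most $2N$ such that, for every task, $F(Y)=\Phi(\sum_i\xi^i_T)$ with $\Phi$ smooth. In the second case every task costs $O(\log(1/\varepsilon))$ bits.*

*(c) In case (C), let $Q$ be irreducible and $\nu_0=\infty$. Then, for the stationary chain, the $I$ processes $(h_a(X))_{i(a)=i}$ are mutually independent.*

## 6 Proofs of the main results

We first show that the local signatures determine the estimate up to one bilinear term per block. The sum of these terms has size $n^{-\nu-1/2}$, which gives the upper bound. It also contains an inner product of length proportional to $n$, which gives the lower bound.

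The law of $Y$ is equivalent to Wiener measure. Let $P_0$ be the measure under which $Y$ is Brownian and all auxiliary randomness keeps its conditional law given $Y$. On these variables, $dP/dP_0$ is a fixed positive function of $Y$. Hence events of small probability under either measure have uniformly small probability under the other. We prove Theorems 6 and 7 under $P_0$.

### 6.1 Derivatives of the estimate

For $s_1\le\dots\le s_p$, extend (1) by

$$K^y(s_1,B_1;\dots;s_p,B_p)=\partial_{\lambda_1}\cdots\partial_{\lambda_p}\frac{\mu\,\mathcal U_\lambda\varphi}{\mu\,\mathcal U_\lambda1}\bigg|_{\lambda=0},$$

where $\mathcal U_\lambda=U^y_{0,s_1}(1+\lambda_1B_1)U^y_{s_1,s_2}\cdots(1+\lambda_pB_p)U^y_{s_p,T}$. The empty list gives $F(y)$.

**Lemma 10.** *The maps $U^y$, $F$ and $K^y$ extend continuously to all paths, and $F(Y)=E[\varphi(X_T)\mid Y]$. For piecewise linear $y$ with $\|y\|\le R$, every positive moment of $\Lambda^y_{0,T}/E\Lambda^y_{0,T}$ is bounded uniformly in $y$. Moreover:*

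- *(K1) $K^y$ is multilinear in the operators, jointly continuous in $y$ and the times, and bounded for $\|y\|\le R$. It vanishes if one operator is scalar.*
- *(K2) For piecewise linear $y,z$,*
$$\partial_\theta K^{y+\theta z}(\cdots)=\sum_a\int_0^TK^{y+\theta z}(\cdots;s,h_a;\cdots)\,dz^a_s,$$
*with the new entry placed in time order.*
- *(K3) If $y$ is piecewise linear, and $s_j$ is neither a knot nor another listed time, then differentiation in $s_j$ replaces $B_j$ by $[L+\dot y_{s_j}\cdot h,\,B_j]$.*
- *(K4) $K^y(\cdots;s,B;s,B';\cdots)-K^y(\cdots;s,B';s,B;\cdots)=K^y(\cdots;s,[B,B'];\cdots)$.*

**Lemma 11.** *$K^y$ vanishes on any list in which one operator is inert and the others have the form $h_a^{(j)}$. If $i(a)\ne i(b)$ and $j+l\le\nu$, then*

$$[h_a^{(j)},h_b^{(l)}]-(-1)^j\,\Gamma^{j+l}_{ab}\quad\text{is inert.}$$

### 6.2 The part of the estimate missed by the local signatures

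Fix a finite $k$ with $1\le k\le\nu$. Put $\gamma_{ab}(y,t)=K^y(t,\Gamma^k_{ab})$. For scalar paths on $[0,1]$, define

$$\mathcal A(w,w')=\iint_{u<v}\frac{(v-u)^k}{k!}\,dw_u\,dw'_v=\int_0^1w^{[k]}\,dw',$$

where $w^{[k]}$ is the $k$-fold primitive of $w$. Integration by parts makes $\mathcal A$ a bounded bilinear form on continuous paths. If $\mathcal A(w,\cdot)=0$, then $w^{[k]}=0$ and so $w=0$.

**Lemma 12.** *Let $y$ be constant on $[t,t+\delta]$, with $\|y\|\le R$ and $\delta\le1$. Let $w$ be Brownian. Let $z$ vanish before $t$, equal $\sqrt\delta\,w_u$ at time $t+u\delta$, and stay constant after $t+\delta$. There is a polynomial $\Pi^y$, whose degree and coefficients are bounded uniformly in $y,t,\delta$, such that*

$$F(y+z)=\Pi^y(S(w))+\delta^{k+1}\sum_{i(a)<i(b)}\gamma_{ab}(y,t)\,\mathcal A(w^a,w^b)+e,$$

*where $\|e\,1_{\{\|z\|\le1\}}\|_2\le C_R\,\delta^{k+3/2}$.*

Consider a partition with block lengths in $[\delta/2,\delta]$. Let $\bar Y$ be the polygonal interpolation of $Y$, which is determined by $\mathbf S(Y)$. Define

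$$Z(Y)=\sum_j\delta_j^{k+1}\sum_{i(a)<i(b)}\gamma_{ab}(\bar Y,t_{j-1})\,\mathcal A(w^a_j,w^b_j).$$

**Proposition 13.** *Let $Y$ and $Y'$ each have Wiener law, and be coupled in any way such that $\mathbf S(Y)=\mathbf S(Y')$. As $\delta\to0$,*

$$F(Y)-F(Y')=Z(Y)-Z(Y')+o_P(\delta^{k+1/2}),\qquad Z(Y)-Z(Y')=O_P(\delta^{k+1/2}).$$

**Proof.** Work on $\mathcal E_R=\{\|\bar Y\|\le R\}$. This event is determined by $\mathbf S$, and its probability tends to one as $R\to\infty$, uniformly in the partition. Let $\tilde F$ be $F$ clipped at the level $\sup_{\|y\|\le R+1}|F(y)|$, and put $\Psi=\tilde F-Z$.

Given $\mathbf S$, the blocks are independent. Let $Y^{(j)}$ be obtained by replacing $w_j$ with a conditionally independent copy $w'_j$. The Efron–Stein inequality [18] gives

$$E\big[1_{\mathcal E_R}\mathrm{Var}(\Psi(Y)\mid\mathbf S)\big]\le\frac12\sum_jE\big[1_{\mathcal E_R}\big(\Psi(Y)-\Psi(Y^{(j)})\big)^2\big].\tag{3}$$

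The event that $Y$ or $Y^{(j)}$ moves by more than one within some block has probability $O(\delta^{-1}e^{-c/\delta})$. Since $\Psi1_{\mathcal E_R}$ has bounded fourth moments, this event contributes less than any power of $\delta$. Outside it, the clipping is inactive.

Let $y_j$ be $Y$ with its increments on block $j$ set to zero. It is independent of $(w_j,w_j')$, and $\|y_j\|\le R+2$ on the remaining event. Apply Lemma 12 to $Y$ and $Y^{(j)}$ with base path $y_j$. The polynomials cancel, so $\Psi(Y)-\Psi(Y^{(j)})$ equals

$$\delta_j^{k+1}\sum_{i(a)<i(b)}\big(\gamma_{ab}(y_j,t_{j-1})-\gamma_{ab}(\bar Y,t_{j-1})\big)\big(\mathcal A(w_j^a,w_j^b)-\mathcal A(w_j'^a,w_j'^b)\big)+e-e'.$$

Both $y_j$ and $\bar Y$ tend to $Y$, uniformly in $j$. By (K1) and bounded convergence, the first factor tends to zero in $L^4$ on this event, uniformly in $j$. Each summand in (3) is therefore $o(\delta^{2k+2})$, and their sum is $o(\delta^{2k+1})$.

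On $\mathcal E_R$, it follows that $\Psi(Y)$ and $\Psi(Y')$ are both within $o_P(\delta^{k+1/2})$ of the same function of $\mathbf S$. This proves the first claim. The terms of $Z$ are conditionally independent across blocks, so $E[1_{\mathcal E_R}\mathrm{Var}(Z\mid\mathbf S)]=O(\delta^{2k+1})$. This proves the second. ∎

### 6.3 Coding results and further lemmas

We use two published results. Information and entropy are measured in bits.

**Channel simulation** (Li and El Gamal [19, Theorem 1 and Section III]). Let two random elements of Polish spaces have finite mutual information $\mathcal I$. With shared randomness, a party that observes the first can let another party generate the second, with the correct joint law. The prefix-free message needed has expected length at most $\mathcal I+\log_2(\mathcal I+1)+5$.

**Gap-Hamming bound** (Chakrabarti and Regev [20, Theorem 2.7]). There are absolute constants $\eta_*,c_*>0$ with the following property. Two parties hold independent uniform $\sigma,\tau\in\{\pm1\}^d$. They must output the sign of $\langle\sigma,\tau\rangle$ whenever $|\langle\sigma,\tau\rangle|\ge2\sqrt d$. For large $d$, any protocol with error probability at most $\eta_*$ uses at least $c_*d$ bits. This includes randomized protocols, by fixing their random choices.

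The next lemma removes the logarithm that plain rounding of the signatures would cost.

**Lemma 14.** *Let $Y$ be Brownian, and let $g_t$ be the signature of $(s,Y^i_s)_{s\le t}$ up to weight $r$. The mutual information between $(g_{j\delta})_{j=1}^n$ and $(g_{(j-1/2)\delta})_{j=1}^n$ is $(n-\frac12)D$. Here $D$ depends only on $r$ and the number of channels of node $i$.*

The following lemma shows that the signatures leave a real interaction between the nodes undetermined.

**Lemma 15.** *Let $w$ be Brownian and $i(a)\ne i(b)$. Let $\tilde w^a$ be a conditionally independent copy of $w^a$, given $S^{i(a)}(w)$ and the other channels of that node. Define $\tilde w^b$ likewise, with independent randomization. Then*

$$\zeta=\mathcal A(w^a-\tilde w^a,\;w^b-\tilde w^b)$$

*is nonzero with positive probability.*

The last lemma gives the linear local filters.

**Lemma 16.** *Let $\mathfrak H$ be a finite-dimensional, $\mathrm{ad}_L$-invariant space of operators containing $1$ and all $h_a$. Suppose that $[h_a,B]$ is scalar for all $a$ and all $B\in\mathfrak H$. Then, for every task, $F(Y)=\Phi(\sum_i\xi_T^i)$, with $\Phi$ smooth and filters (2) of order $\dim\mathfrak H-1$ that do not depend on the task.*

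### 6.4 Proofs of the theorems

**Proof of Theorem 6.** Under $P_0$, the path $Y'$ of Algorithm 1 is Brownian. Proposition 13 gives the first claim.

For the bit count, shift the partition. Its points become $0,\delta/2,3\delta/2,\dots,T-\delta/2,T$. Let $O^i$ consist of the node-$i$ signatures of $Y'$ on all shifted blocks except the last. Let $q^i$ be the signature on the last block, rounded to multiples of $\delta^{k+1}$. Signatures have finite second moments, so $q^i$ has entropy $O(\log n)$.

By Chen's identity, a list of block signatures is equivalent to the values of $g_t$ at the block endpoints. The local filter state is the same for $Y$ and $Y'$. Lemma 14, applied to $Y'$, therefore bounds its mutual information with $(O^i,q^i)$ by $O(n)$. By channel simulation, each node can independently deliver $(O^i,q^i)$ using $O(n)$ bits on average.

The receiver draws $Y''$ from Wiener measure conditioned on these data and outputs $F(Y'')$. The joint law of $(Y,Y'')$ is the same as if $Y'$ had been generated in between. Let $Y^*$ have the increments of $Y''$ before the last shifted block, and those of $Y'$ on it. Then $Y^*$ is Brownian and has the same shifted signatures as $Y'$. Proposition 13 gives

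$$F(Y^*)-F(Y')=O_P(\delta^{k+1/2}).$$

The paths $Y^*$ and $Y''$ differ only on the last block, where their signatures differ by $O(\delta^{k+1})$. Lemma 12 gives $F(Y^*)-F(Y'')=O_P(\delta^{k+1})$. Hence $F(Y'')-F(Y)=O_P(n^{-k-1/2})$.

Take $n=\lceil C\varepsilon^{-2/(2k+1)}\rceil$, and abort if a message exceeds $C'n$ bits. For large $C$ and $C'$, tightness and Markov's inequality make the failure probability as small as required. ∎

**Proof of Theorem 7.** Only the lower bound remains. Take $k=\nu$ and $n$ equal blocks. Label the nodes so that $\gamma_{ab}(y_0,t_*)\neq0$ for some $y_0,t_*$ and some channels with $i(a)=1$, $i(b)=2$.

*Step 1: planting signs.* Draw a Brownian path $Y'$. On each block, draw copies $\tilde w^a_j,\tilde w^b_j$ as in Lemma 15, and let $\zeta_j$ be the resulting value of $\zeta$. All these variables are public.

Let $\sigma,\tau\in\{\pm1\}^n$ be independent and uniform. Build $Y$ from $Y'$ by using $\tilde w^a_j$ when $\sigma_j=-1$, and $\tilde w^b_j$ when $\tau_j=-1$. Then $Y$ is Brownian and $\mathbf S(Y)=\mathbf S(Y')$. Given the public variables, node 1 depends only on $\sigma$, and the other nodes only on $\tau$. Bilinearity and Proposition 13 give

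$$\frac{F(Y)-F(Y')}{\delta^{\nu+1}}=\alpha(\sigma)+\beta(\tau)+\sum_j\kappa_j\sigma_j\tau_j+o_P(\sqrt n),\qquad \kappa_j=\tfrac14\gamma_{ab}(\bar Y,t_{j-1})\,\zeta_j.\tag{4}$$

The functions $\alpha,\beta$ and the numbers $\kappa_j$ are public, and $\alpha,\beta=O_P(n)$.

*Step 2: many weights are nearly equal.* Choose $\zeta_*\neq0$ in the support of $\zeta$, and put $\kappa=\frac14\gamma_{ab}(y_0,t_*)\zeta_*$. Fix $\theta>0$ with $4\theta^2\le\eta_*/2$.

The function $\gamma_{ab}$ is continuous, every ball around $y_0$ has positive Wiener measure, and the $\zeta_j$ are independent copies of $\zeta$. Apply the law of large numbers to the blocks near $t_*$. It gives $c,p>0$ such that, for large $n$, the public event

$$\mathcal E=\big\{\,|\kappa_j/\kappa-1|\le\theta\text{ for at least }d=\lceil cn\rceil\text{ indices }j\,\big\}$$

has probability at least $p$. On $\mathcal E$, let $\mathcal S$ be the first $d$ such indices.

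*Step 3: the reduction.* Consider a protocol with $m$ bits, failure probability $\eta'$ under $P_0$, and accuracy

$$\varepsilon\le\varepsilon_n:=\tfrac18|\kappa|\,\delta^{\nu+1}\sqrt d .$$

Two parties draw the public variables conditionally on $\mathcal E$. They place their Gap-Hamming inputs at the positions $\mathcal S$ and draw the other signs publicly. The first party simulates node 1 and the second simulates everyone else.

Suppose the second party obtains $\hat F$; the other case is symmetric. The first sends $\alpha/\kappa$ rounded to an integer, aborting if $|\alpha|>n^2$. This takes $O(\log n)$ bits. The second substitutes $\hat F$ for $F(Y)$ in (4), subtracts the known terms and divides by $\kappa$.

Except with conditional probability $(\eta'+o(1))/p$, the result is within $\frac38\sqrt d$ of $\sum_{j\in\mathcal S}(\kappa_j/\kappa)\sigma_j\tau_j$. By Chebyshev's inequality, this sum is within $\frac12\sqrt d$ of $\sum_{j\in\mathcal S}\sigma_j\tau_j$, except with probability $4\theta^2$. Outside these events, the sign of the result solves the Gap-Hamming problem.

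Choose $\eta_0$ so that failure probability at most $\eta_0$ under $P$ implies $\eta'\le p\eta_*/4$. For large $n$ the total error probability is below $\eta_*$, so

$$m+O(\log n)\ge c_*cn.$$

Since $\varepsilon_n$ is of order $n^{-\nu-1/2}$, taking the largest $n$ with $\varepsilon_n\ge\varepsilon$ completes the proof. ∎

**Proof of Theorem 9.** (a) We may assume $\nu_0<\infty$. Let $\Gamma$ be a nonscalar bracket of order $\nu_0$ between different nodes. Suppose that $\mu\Gamma\varphi=(\mu\varphi)(\mu\Gamma1)$ for all $\mu,\varphi$. Point masses show that $\Gamma$ is multiplication by $\Gamma1$. Two-point laws then show that $\Gamma1$ is constant, a contradiction.

So the two sides differ for some $\mu,\varphi$. Their difference is the limit of $K^0(0,\Gamma)$ as $T\to0$. Thus $\Gamma$ is not inert for small $T$.

(b) A linear change of coordinates makes $G$ the identity. Suppose $\nu_0>4N+3$. By redundancy, $\Gamma^k_{ab}$ is scalar for all $a,b$ and $k\le4N+3$, including pairs in the same node. By the Leibniz rule, so is $[h_a^{(j)},h_b^{(l)}]$ whenever $j+l\le4N+3$.

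We claim that, for $j\le2N+1$, each $h_a^{(j)}$ has the form $u\cdot\nabla+g$, where $u$ is constant and $g$ and all its derivatives grow at most linearly. This holds for $j=0$. If $B=h_a^{(j-1)}$ has this form, then

$$B'=[L,B]=v\cdot\nabla+g',\qquad v=\nabla g-\partial_uf,\qquad g'=\mathcal Lg+\tfrac12\partial_u|h|^2.\tag{5}$$

Let $\Sigma$ be the symmetric part of the Jacobian $Dv$. The second-order part of $[L,B']$ is $\sum\Sigma_{lm}\partial_l\partial_m$. Since $2j+1\le4N+3$, the operator $[B',[L,B']]$ is scalar. Taking the trace of its second-order coefficient gives

$$v\cdot\nabla(\operatorname{div}v)=2\operatorname{tr}\Sigma^2\ge\tfrac2N(\operatorname{div}v)^2 .$$

The field $v$ grows at most linearly, so its flow exists for all real times. A nonzero value of $\operatorname{div}v$ would blow up along this flow, either forward or backward in time. Hence $\operatorname{div}v=0$, and then $\Sigma=0$. It follows that $Dv$ is a constant antisymmetric matrix.

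By (5), $2Dv=-\partial_u(Df-Df^\top)$. Since $Df$ is bounded, this constant is zero, so $v$ is constant. Then $\nabla g=v+\partial_uf$ is bounded along with all its derivatives. This gives the growth condition for $g'$ and proves the claim.

Let $\mathfrak H_j$ be the span of $1$ and all $h_a^{(l)}$ with $l\le j$. On $\mathfrak H_{2N}$, the linear map $B\mapsto(u,v)\in\mathbb R^{2N}$ has only the scalars as its kernel. So $\dim\mathfrak H_{2N}\le2N+1$, and the chain

$$\mathbb R=\mathfrak H_{-1}\subset\mathfrak H_0\subset\dots\subset\mathfrak H_{2N}$$

cannot increase at every step. Thus $\mathfrak H_{2N}$ is $\mathrm{ad}_L$-invariant and Lemma 16 applies. Rounding the $\xi^i_T$ gives the logarithmic cost.

(c) A commutator of matrices has trace zero, so it vanishes if it is scalar. Hence the unital algebras $\mathfrak A_i$ generated by $\{h_a^{(k)}:i(a)=i,\ k\ge0\}$ commute with one another. Each is invariant under $\mathrm{ad}_L$ and under commutation with every $h_c^2$. It is therefore invariant under $B\mapsto B(t)=e^{tQ}Be^{-tQ}$.

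Let $\pi$ be the stationary law. Take $B\in\mathfrak A_i$, and take $B'$ in the algebra generated by the other $\mathfrak A_j$. Since $B$ commutes with $B'(t)$,

$$\pi Be^{tQ}B'1=\pi B'e^{-tQ}B1 .$$

Subtract $(\pi B1)(\pi B'1)$ from both sides. By irreducibility, the left side becomes an exponential polynomial whose exponents have negative real parts. On the right they have positive real parts. Both sides must vanish, so $\pi BB'1=(\pi B1)(\pi B'1)$.

Now let $\psi_l$ be functions of the outputs of node $i$, and let $\psi'_l$ be functions of the other outputs. For ordered times $t_l$,

$$E\prod_l\psi_l(X_{t_l})\psi_l'(X_{t_l})=\pi BB'1,\qquad B=\prod_l\psi_l(t_l),\quad B'=\prod_l\psi'_l(t_l).$$

This factorizes. Each node's signal is thus independent of all the others jointly. ∎

## 7 About computing $\nu$

The index $\nu_0$ is found by differentiation or matrix multiplication. Often a first nonscalar bracket is a nonconstant function $g$. Then

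$$K^y(T,g)=\mathrm{Cov}_{\pi^y}(g,\varphi),\tag{6}$$

where $\pi^y$ is the posterior at time $T$. If $X_T$ has full support, (6) is nonzero for $\varphi=g$. In that case $\nu=\nu_0$ for every $\varphi$ outside a hyperplane of $\mathcal D$. This applies, for all $\mu$ and $T$, to the first two examples.

**Nonlinear sensors.** If $G$ is the identity, then $\Gamma^1_{ab}=-\nabla h_a\cdot\nabla h_b$. So $\nu_0=1$ once this product is nonconstant for two channels of different nodes.

**Target tracking.** Let $dp=v\,dt$ and $dv=dW$, with sensors $h_a(p)$. Then

$$h_a^{(1)}=v\cdot\nabla h_a,\qquad h_a^{(2)}=v^\top\nabla^2h_a\,v+\nabla h_a\cdot\nabla_v .$$

Hence $\Gamma^1_{ab}=\Gamma^2_{ab}=0$ and $\Gamma^3_{ab}=\nabla h_a\cdot\nabla h_b$. For smoothed ranges $h_a=(1+|p-p_a|^2)^{1/2}$, this gives $\nu_0=3$.

The remaining examples use one observation. A path that stays at zero and then rises steeply to $c$ just before $T$ gives, in the limit, the posterior proportional to $e^{c\cdot h}\pi^0$. This follows from dominated convergence.

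**Two-state chain.** Let both rates be positive, and let $h_a,h_b$ be nonconstant sensors at different nodes. Then $\Gamma^1_{ab}$ is a nonzero multiple of the off-diagonal part of $Q$. For nonconstant $\varphi$, the value $K^y(T,\Gamma^1_{ab})$ is a nonzero multiple of $Q_{21}(\pi^y_2)^2-Q_{12}(\pi^y_1)^2$. This vanishes for only one posterior, so $\nu=1$.

**Linear sensors.** With linear drift, constant $G$ and linear sensors, every $h_a^{(k)}$ lies in the span of $1,x_j,\partial_j$. Lemma 16 then gives a continuous-time counterpart of the decoupling in [1]. For nonlinear drift we have the following classification.

**Corollary 17.** *In case (D), let $G$ be the identity and all sensors linear. Suppose that two nodes each have sensors of rank $N$. Put*

$$\Omega_{jl}=\partial_jf_l-\partial_lf_j,\qquad \rho=|f|^2+\operatorname{div}f.$$

*For all $\mu,T$ and all small enough $\eta$, the most expensive coordinate of $E[X_T\mid Y]$ costs*

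- *$\Theta(\varepsilon^{-2/5})$ bits if $\Omega$ is not constant;*
- *$\Theta(\varepsilon^{-2/7})$ bits if $\Omega$ is constant and $\rho$ is not a polynomial of degree at most two;*
- *$O(\log(1/\varepsilon))$ bits otherwise.*

**Proof.** With $D_j=\partial_j+f_j$, we have

$$L=\tfrac12\sum_j D_j^2-\tfrac12(\rho+|h|^2),\qquad [L,x_j]=D_j,\qquad [D_j,D_l]=\Omega_{jl}.$$

The brackets of order $k$ between different nodes span the same space as the $[x_j,\mathrm{ad}_L^kx_l]$. These are scalar for $k=1$ and equal $-\Omega_{jl}$ for $k=2$. If $\Omega$ is constant, they equal $-\frac12\partial_j\partial_l\rho$ plus a constant for $k=3$.

Suppose that one of these functions $g$ is inert for every coordinate task. By (6) and the observation above, its mean under the law proportional to $e^{\lambda\cdot x}\pi^0$ has zero gradient in $\lambda$. Uniqueness of Laplace transforms and the full support of $\pi^0$ make $g$ constant. Theorems 6 and 7 now give the first two cases. In the third, apply Lemma 16 to the span of $1,x_j,D_j$. ∎

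The third case is Yau's class of filters [13]. For example, the scalar drift $\tanh x$ costs $O(\log(1/\varepsilon))$ bits, while the drift $\sin x$ costs $\Theta(\varepsilon^{-2/7})$.

## 8 Conclusion

For smooth diffusions and finite-state chains in independent white noise, one Lie bracket index sets the polynomial order of the communication needed to match the centralized filter. Whenever this index is finite, decoupled local filters attain the optimal order, although no finite set of them is exact under a locally Lipschitz fusion rule. Our constants depend on the horizon and the network. Their growth, and an efficient implementation of the fusion step, remain open.

## Appendix A. Proofs

**Proof of Lemma 10.** The argument follows Clark's robust form of the filter [21]. For piecewise linear $y$, write

$$\Xi(y)=\int_s^th(X)\cdot dy=\big[h(X)\cdot y\big]_s^t-\int_s^ty\cdot dh(X).$$

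In case (D), Gronwall's inequality and the boundedness of $G$ give $E_xe^{q\sup|X|}\le Ce^{C|x|}$ for each $q$. The semimartingale $h(X)$ has a drift of linear growth and a bounded diffusion coefficient. Hence $E_xe^{q|\Xi(y)|}\le Ce^{C|x|}$ for $\|y\|\le R$.

The derivatives of $X$ in its starting point have moments of all orders, uniformly in $x$ [22]. The same integration by parts and the Burkholder inequality give

$$\|\partial_x^\alpha\Xi(y)\|_q\le C(1+|x|)\|y\|.$$

The derivatives of $\int|h(X)|^2du$ have $L^q$ norms at most $C(1+|x|^2)$. Also,

$$\Lambda^y-\Lambda^{y'}=\Xi(y-y')\int_0^1\Lambda^{y'+\theta(y-y')}d\theta .$$

Differentiate under the expectation and apply Hölder's inequality. For $\psi$ in a bounded set and $\|y\|,\|y'\|\le R$, this shows that

$$U^y_{s,t}\psi\quad\text{and}\quad (U^y_{s,t}-U^{y'}_{s,t})\psi/\|y-y'\|\tag{7}$$

stay in a bounded subset of $\mathcal D$. In case (C), the same conclusions follow from $|\Xi(y)|\le C\|y\|(1+\text{number of jumps})$.

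Jensen's inequality bounds $E\Lambda^y_{0,T}$ from below, which gives the moment claim. Operators preserve bounded sets. So (7) makes $F$ and $K^y$ bounded and Lipschitz on $\|y\|\le R$, uniformly in the times, and gives the extensions.

Let $Y^{(m)}$ be the dyadic polygonal approximations of $Y$. Under the reference measure that makes $Y$ a Brownian motion independent of $X$, the weights $\Lambda_{0,T}^{Y^{(m)}}$ converge in probability to the likelihood. Their moments given $Y$ are bounded in terms of $\|Y\|$. The Kallianpur–Striebel formula [21] therefore gives $F(Y)=E[\varphi(X_T)\mid Y]$.

For piecewise linear $y$, put $L_t=L+\dot y_t\cdot h$. Itô's formula gives

$$U_{s,t}\psi-\psi=\int_s^tU_{s,u}L_u\psi\,du.$$

Together with (7), this gives continuity in the times. Iterating it once gives $\partial_tU_{s,t}=U_{s,t}L_t$ and $\partial_sU_{s,t}=-L_sU_{s,t}$ away from knots, with second-order remainders bounded in $\mathcal D$. This proves (K3).

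The Markov property gives

$$\partial_\theta U^{y+\theta z}_{s,t}=\int_s^tU^{y+\theta z}_{s,u}(\dot z_u\cdot h)U^{y+\theta z}_{u,t}\,du.$$

The quotient rule then gives (K2). Multilinearity follows from the chain rule, and a scalar factor cancels in the quotient, which completes (K1). Finally, exchanging the factors $1+\lambda B$ and $1+\lambda'B'$ changes their product by $\lambda\lambda'[B,B']$. This proves (K4). ∎

**Proof of Lemma 11.** Call a list of operators *null* if $K^y$ vanishes on it for all paths and all ordered times. By (K2), with $z$ arbitrary, a null list stays null when $h_a$ is inserted anywhere.

By (K3), it also stays null when one entry is replaced by its image under $\mathrm{ad}_L$. Indeed, this holds first at distinct times and for piecewise linear paths that are constant near those times. Such choices are dense, and (K1) applies. These two operations prove the first claim and show that $\mathrm{ad}_L$ preserves inertness.

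The second claim follows by induction on $j+l$ from

$$\mathrm{ad}_L[h_a^{(j)},h_b^{(l)}]=[h_a^{(j+1)},h_b^{(l)}]+[h_a^{(j)},h_b^{(l+1)}],$$

whose left side is inert when $j+l<\nu$. ∎

**Proof of Lemma 12.** First replace $y$ and $w$ by polygonal approximations, keeping $y$ constant on the block. The bounds below are uniform in these approximations. They pass to the limit by (K1), the convergence of polygonal iterated integrals to Stratonovich integrals [17], and Fatou's lemma.

*Expansion in $z$.* Taylor's formula and (K2) give

$$F(y+z)=\sum_{p=0}^r\sum_{a_1,\dots,a_p}\int_{t<s_1<\dots<s_p<t+\delta}K^y(s_1,h_{a_1};\dots;s_p,h_{a_p})\,dz^{a_1}_{s_1}\cdots dz^{a_p}_{s_p}+e_1 .$$

The derivative $\partial_\theta^{r+1}F(y+\theta z)$ is the joint cumulant of $\varphi(X_T)$ and $r+1$ copies of $\Xi(z)=\int h(X)\cdot dz$. It is taken under the law with density proportional to $\Lambda^{y+\theta z}_{0,T}$. For $\|z\|\le1$, Lemma 10 and Hölder's inequality bound it by

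$$C_R\,\big(E[|\Xi(z)|^{4(r+1)}\mid z]\big)^{1/4},$$

with $X$ independent of $z$. Given $X$, the variable $\Xi(z)$ is centered Gaussian with variance at most $\int_t^{t+\delta}|h(X)|^2du$. So $e_1$ has $L^2$ norm $O(\delta^{(r+1)/2})$ on $\{\|z\|\le1\}$.

*Expansion in time.* For a bounded deterministic kernel $\chi$,

$$\Big\|\int\chi\,dz^{a_1}\cdots dz^{a_p}\Big\|_2\le C\sup|\chi|\;\delta^{p/2}.$$

Indeed, all mixed moments of $\dot z$ are nonnegative by Wick's formula, and they integrate to moments of the increments of $z$.

Use (K3) to expand the kernel of order $p$ at $(t,\dots,t)$, up to degree $\lfloor(r-p)/2\rfloor$. The remainder again contributes $O(\delta^{(r+1)/2})$. With a total error of this size, which is $O(\delta^{k+3/2})$, we obtain the Chen–Fliess type expansion

$$F(y+z)\approx\sum_{|\omega|\le r}\delta^{|\omega|/2}c_\omega J_\omega .$$

Here $\omega=(a_1,j_1)\cdots(a_p,j_p)$ has weight $|\omega|=\sum_l(2j_l+1)$, and

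$$c_\omega=K^y\big(t,h_{a_1}^{(j_1)};\dots;t,h_{a_p}^{(j_p)}\big),\qquad J_\omega=\int_{0<u_1<\dots<u_p<1}\prod_l\frac{u_l^{j_l}}{j_l!}\,dw^{a_l}_{u_l}.$$

*Separating the nodes.* Let $\omega^i$ be the subword of $\omega$ belonging to node $i$, and put $\bar\omega=\omega^I\cdots\omega^1$. We pass from $\omega$ to $\bar\omega$ by exchanging adjacent letters $(a,j)(b,l)$ with $i(a)<i(b)$. By (K4) and Lemma 11, an exchange leaves the coefficient unchanged if $j+l<k$. Otherwise $j+l=k$, the word has no other letter, and $c_\omega-c_{\bar\omega}=(-1)^j\gamma_{ab}(y,t)$.

Summing $J_\omega$ over all interleavings of $\omega^1,\dots,\omega^I$ gives $\prod_iJ_{\omega^i}$. Each $J_{\omega^i}$ is linear in $S^i(w)$. To see this, write each $u_l$ as a sum of gaps between consecutive times. Powers of these gaps are iterated integrals of the letter $0$.

The coefficients $c_{\bar\omega}$ therefore produce a polynomial $\Pi^y(S(w))$, with coefficients bounded by (K1). The exceptional words add $\delta^{k+1}\gamma_{ab}(y,t)$ times

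$$\sum_{j+l=k}(-1)^jJ_{(a,j)(b,l)}=\mathcal A(w^a,w^b).\qquad∎$$

**Proof of Lemma 14.** Consider the free Lie algebra on the letters of node $i$, truncated above weight $r$. Let $\mathbb G$ be its simply connected nilpotent group. The process $g_t$ takes values in $\mathbb G$ and has independent stationary increments $g_s^{-1}g_t$. Its generator is $E_0+\frac12\sum_aE_a^2$, where the left-invariant fields $E_0,E_a$ generate the Lie algebra.

The variable $g_t$ lies in the slice $\mathbb G_t$ with time coordinate $t$. Give each slice Lebesgue measure in exponential coordinates. Left translations preserve these measures.

We first show that $g_1$ has a bounded density. The occupation measure $\mathfrak m=\int_0^\infty\mathrm{Law}(g_t)\,dt$ solves $(\frac12\sum E_a^2-E_0)\mathfrak m=0$ where the time coordinate is positive. By Hörmander's theorem [23], all distributional solutions of this equation are smooth.

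Fix a relatively compact neighborhood $\mathcal O$ of the identity with time coordinates in $(-\frac12,\frac12)$. The closed graph theorem gives $|u(\mathrm{id})|\le C\|u\|_{L^1(\mathcal O)}$ for solutions $u$ on $\mathcal O$. By left invariance, the density of $\mathfrak m$ at $g\in\mathbb G_1$ is at most $C\,\mathfrak m(g\mathcal O)\le C$. Its restriction to $\mathbb G_1$ is the density of $g_1$.

Since $g_1$ also has finite second moments, its differential entropy $\mathsf h(1)$ is finite. Brownian scaling gives $\mathsf h(t)=\mathsf h(1)+\frac D2\log_2t$, where $D$ is the sum of the weights of the slice coordinates.

By the chain rule, the two lists have entropies $n\mathsf h(\delta)$ and $\mathsf h(\delta/2)+(n-1)\mathsf h(\delta)$. Their joint entropy is $2n\mathsf h(\delta/2)$. The mutual information is therefore

$$(2n-1)\big(\mathsf h(\delta)-\mathsf h(\delta/2)\big)=(n-\tfrac12)D.\qquad∎$$

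**Proof of Lemma 15.** Let $\mathcal H_a$ be the closed span of the support of $w^a-\tilde w^a$. We show that its codimension is at most the number $m$ of entries of $S^{i(a)}$.

If a continuous linear functional $\ell$ annihilates $\mathcal H_a$, then $\ell(w^a)=\ell(\tilde w^a)$ almost surely. So $\ell(w^a)$ is determined by $S^{i(a)}$ and the other channels of the node.

Suppose there are $m+1$ linearly independent such functionals. We may choose them so that their values form a standard Gaussian vector $\xi$. Write $w^a=\sum_l\xi_le_l+w^\perp$, with $w^\perp$ independent of $\xi$. Signature entries lie in a finite sum of Wiener chaoses. Hence, for almost every value of $w^\perp$ and the other channels, $S^{i(a)}$ is a polynomial map $\mathbb R^{m+1}\to\mathbb R^m$ of $\xi$.

This map would be injective on a set of full measure. But near a point of maximal rank it is, in suitable coordinates, a projection with fibers of positive dimension. Fubini's theorem gives a contradiction.

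Thus $\mathcal H_a$, and likewise $\mathcal H_b$, has finite codimension. If $\zeta=0$ almost surely, independence and continuity give $\mathcal A(\mathcal H_a,\mathcal H_b)=0$. The injective map $w\mapsto\mathcal A(w,\cdot)$ would then send the infinite-dimensional space $\mathcal H_a$ into the finite-dimensional annihilator of $\mathcal H_b$. This is impossible. ∎

**Proof of Lemma 16.** Let $A=-\mathrm{ad}_L$ on $\mathfrak H/\mathbb R$, and let $H^i$ have as columns the classes of the sensors of node $i$. The sum of the filters (2), driven by a path $z$, is

$$\xi(z)=\sum_a\int_0^Te^{(T-s)A}h_a\,dz^a_s .$$

For $B\in\mathfrak H$ and piecewise linear $y$, (K1) and (K3) give $\partial_sK^y(s,B)=K^y(s,[L,B])$. Hence $K^y(s,B)=K^y(T,e^{(T-s)A}B)$. By (K2),

$$\partial_\theta F(y+\theta z)=K^{y+\theta z}(T,\xi(z)).$$

This vanishes when $\xi(z)=0$. So $F(y)$ depends only on $\xi(y)$, first for piecewise linear paths and then, by continuity, for all paths. Choose a linear right inverse of $\xi$ on its range, with piecewise linear values. Composing it with $F$ gives a smooth $\Phi$. ∎
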